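# Optimal Bounds for Online no-Substitution Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The span of $O(k/\varepsilon)$ well-chosen columns of a matrix contains a $(1+\varepsilon)$-optimal rank-$k$ approximation. In the online version of this problem the $n$ columns arrive one at a time, and each must be taken or rejected for good. The best known online bound is $O(\frac k\varepsilon\log n\log^2\kappa)$ columns, where $\kappa$ is the condition number of the stream. We determine the optimal number up to an absolute constant, and show how it depends on the arrival order and on advance knowledge of $n$. In arbitrary order it is $\Theta(\frac k\varepsilon\log\kappa)$. In random order the condition number plays no role: the answer is $\Theta\big(\frac k\varepsilon\cdot\frac{\log(n/k)}{\log(1/\varepsilon)}\big)$ if $n$ is unknown, and $\Theta(\frac k\varepsilon+k\log k)$ if $n$ is known. The same bounds hold for the online choice of Nyström landmarks.

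## 1 Introduction

Column subset selection summarizes a data matrix by a few of its own columns. Unlike singular vectors, the selected columns are actual data points, so they keep the sparsity and the meaning of the data. The *offline* problem is well understood: $\Theta(k/\varepsilon)$ columns are necessary and sufficient to come within a factor $1+\varepsilon$ of the best rank-$k$ approximation (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012; Boutsidis et al., 2014).

In the *online* problem of Bhaskara et al. (2019), a column can be taken only when it arrives, and it can never be exchanged. For example, a laboratory may record the measurements of every specimen but preserve only a few specimens as references, and it must decide while the specimen is at hand. Known algorithms pay three logarithmic factors for this restriction. How many of them are needed?

For $k$-means clustering with irreversible decisions, Moshkovitz (2021) found that such a question has three different answers. They correspond to arbitrary order, random order with unknown $n$, and random order with known $n$. Her random-order algorithms rest on two ideas. If the selection rule depends on the set of points seen so far and not on their order, then the newest point is rarely selected, whatever the scale of the data. And if $n$ is known, an initial part of the stream can be observed without taking anything from it. We carry these ideas from points and centers to vectors and spans, and obtain matching upper and lower bounds in all three cases.

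### 1.1 The online framework

The dataset is a matrix $A\in\mathbb R^{d\times n}$ with columns $a_x$, $x\in[n]$. We are given a rank $k\le n$ and an accuracy $\varepsilon\in(0,\frac12]$. For $X\subseteq[n]$, let $A_X$ be the submatrix with columns in $X$, and let
$$opt(X)=\sum_{j>k}\sigma_j(A_X)^2,\qquad opt=opt([n]),$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. For $S\subseteq[n]$, let $Q_S$ be the projection onto the orthogonal complement of the span of $A_S$. Two costs are in use:
$$cost_k(S)=\min\{\|A-B\|_F^2:\ \operatorname{rank}B\le k,\ Q_SB=0\},\qquad cost(S)=\|Q_SA\|_F^2 .$$
Clearly $cost(S)\le cost_k(S)$. Our upper bounds are for $cost_k$ and our lower bounds are for $cost$, so every result holds for both.

The columns arrive in an order $x_1,\dots,x_n$. The order is either *arbitrary* (fixed in advance) or *uniformly random*. The algorithm must decide whether $x_t\in S$ before it sees the next column. It may remember rejected columns, but it may not take them later. The objective is to keep $|S|$ small.

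### 1.2 Our contribution

**Optimal bounds in all three cases.** Table 1 lists the results. All hidden constants are absolute, and the upper bounds hold for every matrix.

| Order | $n$ | Number of columns | Range of the lower bound |
|---|---|---|---|
| arbitrary | known or unknown | $\Theta(\frac k\varepsilon\log\kappa)$ | $\kappa\ge\varepsilon^{-2}$, $n\ge2k\varepsilon^{-2}\log_2\kappa$ |
| random | unknown | $\Theta\big(\frac k\varepsilon\cdot\frac{\log(n/k)}{\log(1/\varepsilon)}\big)$ | $n\ge4k\varepsilon^{-2}$ |
| random | known | $\Theta(\frac k\varepsilon+k\log k)$ | $n\ge k^2+2k\varepsilon^{-2}$ |

*Table 1: Expected number of columns needed for a $(1+\varepsilon)$-approximation with probability $0.9$. The offline answer is $\Theta(k/\varepsilon)$.*

**The effect of each factor.** In arbitrary order, knowing $n$ does not help, and without a bound on $\kappa$ one must take $\Omega(n)$ columns. In random order with unknown $n$, the offline budget $k/\varepsilon$ must be spent anew each time the stream grows by a factor $1/\varepsilon$. In random order with known $n$, the price of being online is only an additive $k\log k$. This term is necessary for any approximation factor, however large.

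**Kernels.** The algorithms use only inner products, so they also select Nyström landmarks (Section 5).

**Technical contribution.** The usual analysis of column sampling passes through matrix concentration, which requires logarithmic oversampling. We avoid it by running time backwards. We start from a combination of all the columns, and eliminate the columns from last to first, rewriting each in terms of its predecessors. For the right sampling probability, this step preserves the expected squared size of the combination (Lemma 4). In random order, doubling the sampling odds makes the coefficients decay, which allows the beginning of the stream to be skipped. When $n$ is unknown we use a different, deterministic rule, whose only source of randomness is the arrival times.

### 1.3 Related work

Bhaskara et al. (2019) gave the first online algorithm with a multiplicative guarantee, by sampling columns according to their residual norms. Braverman et al. (2020) improved the number of columns from $O(\frac k{\varepsilon^2}\log n\log^2\kappa)$ to $O(\frac k\varepsilon\log n\log^2\kappa)$, which is the best bound we know of. These bounds hold with high probability. At that confidence we save a factor $\log\kappa$, and at constant confidence we save $\log n\log\kappa$. Braverman et al. also keep the working memory small, whereas our algorithms store a $d\times d$ matrix. Woodruff and Yasuda (2023) treat $\ell_p$ losses. We know of no earlier lower bound that multiplies $k/\varepsilon$ by a logarithm, and of no earlier tight bounds for random order.

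Moshkovitz (2021) proved the three-case classification for $k$-means with constant $k$. Besides the two ideas above, we borrow her method of proving lower bounds with exponentially growing groups, any of which may be the last. Her cost analysis merges clusters by the triangle inequality, and does not apply to spans. A. Cohen et al. (2019) also combine a skipped prefix with a symmetric rule, and retain $O(k\log k)$ items that contain an optimal matching of size $k$. They give lower bounds for that problem as well; our proofs do not use them.

Ridge leverage scores were developed by Alaoui and Mahoney (2015) and M. Cohen et al. (2017). Their online version, and the log-determinant potential that bounds their sum, are due to M. Cohen et al. (2016). Leave-one-out bounds for leverage scores appear in M. Cohen et al. (2015). Estimating the top singular directions by unbiased combinations of sampled columns goes back to Frieze et al. (2004). Our deterministic rule resembles priority sampling (Duffield et al., 2007), and Huang and Jiang (2026) use thresholds that depend on arrival times for facility location.

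Several other online matrix problems have different objectives. These include spectral approximation (Gohda and Kakimura, 2019; Goranci et al., 2026), regret in random order (Dong and Yoshida, 2023), and recourse of a maintained subspace (Woodruff and Zhou, 2026).

## 2 Preliminaries

**Definition 1.** An algorithm is a *$c$-approximation* if, on every dataset, $cost_k(S)\le c\cdot opt$ with probability at least $0.9$. It is a *weak $c$-approximation* if the same holds for $cost(S)$. The probability is over the algorithm's coins, and also over the order when the order is random.

Write $X_t=\{x_1,\dots,x_t\}$ and $A_t=A_{X_t}$. The columns of $A_t$ are indexed by the set $X_t$, so $A_t$ carries no information on their order. The *online condition number* is $\kappa=\|A\|_2\max_t\|A_t^+\|_2$, where $^+$ denotes the pseudoinverse.

All our algorithms measure how hard it is to express a new column by old ones. For $\lambda\ge0$ and $x\notin X$ let
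$$\rho_\lambda(x\mid X)=\min\{\|u\|^2+\|z\|^2:\ a_x=A_Xu+\sqrt\lambda\,z\},\tag{1}$$
with value $\infty$ if there is no such pair $(u,z)$. Otherwise the minimizer is unique. The *ridge leverage score* is $\tau_\lambda=\rho_\lambda/(1+\rho_\lambda)$. Fractions of this form equal $1$ when $\rho_\lambda=\infty$.

The next two lemmas are standard, and are proved in Appendix C.

**Lemma 2.**

(a) $\rho_\lambda(x\mid X)$ is non-increasing in $\lambda$. For $\lambda>0$ it equals $a_x^\top(A_XA_X^\top+\lambda I)^{-1}a_x$.

(b) For every set $Y$, $\ \sum_{x\in Y}\tau_\lambda(x\mid Y\setminus\{x\})=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}$, where $\sigma_j$ ranges over the nonzero singular values of $A_Y$.

(c) If $\lambda\ge\theta\cdot opt(Y)/k$ with $\theta>0$, this sum is at most $k+k/\theta$.

**Lemma 3.** Let $W\in\mathbb R^{n\times k}$ have $k$ top right singular vectors of $A$ as its orthonormal columns. Then $cost_k(S)\le opt+\|Q_SAW\|_F^2$ for every $S$.

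Throughout the paper, $W$ denotes this matrix. It does not depend on the order.

## 3 The case of arbitrary order

By Lemma 3, it is enough to approximate $k$ fixed combinations of the columns. The next lemma does this. It is also used in Section 4.1, so we state it for both kinds of order.

**Lemma 4.** Let the order be fixed or uniformly random, and fix $\gamma\ge1$ and $0\le n_0\le n$. For each $t>n_0$, let $\lambda_t\ge0$ be a function of the set $X_t$, and let $\rho_t=\rho_{\lambda_t}(x_t\mid X_{t-1})$. Mark $x_t$, using a fresh coin, with probability
$$p_t=\frac{\gamma\rho_t}{1+\gamma\rho_t}.$$
Let $Q$ project onto the orthogonal complement of the marked columns. Then for every fixed matrix $V$ with $n$ rows and every fixed $\Lambda\ge0$, there are random matrices $U$ and $Z$ such that:

1. Whenever $\lambda_t\le\Lambda$ for all $t>n_0$, we have $QAV=Q(Z+A_{n_0}U)$.
2. $\mathbb E\big[\|Z\|_F^2+\Lambda\|U\|_F^2\big]\le\Lambda\|V\|_F^2$.
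3. If the order is random and $\gamma=2$, then $\mathbb E\|U\|_F^2\le\sqrt{\frac{n_0+1}{n+1}}\,\|V\|_F^2$.

To see why, take $\gamma=1$ and suppose the last column $a$ has coefficient $r$. If $a$ is marked, we use it with coefficient $r/p$. The difference from $ra$ is $\eta ra$, where $\eta$ has mean zero and variance $1/p-1=1/\rho$. We rewrite this difference by (1), as a combination of earlier columns plus an error. The new coefficients and the normalized error have total expected squared size $r^2\cdot\frac1\rho\cdot\rho=r^2$. This is exactly what was removed with the last column.

> **Algorithm 1: arbitrary order, $n$ unknown**
>
> 1. Set $\delta=\varepsilon/20$.
> 2. For $t=1,2,\dots$:
>    - Set $\lambda_t=\delta\cdot opt(X_t)/k$.
>    - If $\lambda_t<\|A_t\|_2^2$, mark $x_t$ with probability $\tau_{\lambda_t}(x_t\mid X_{t-1})$.
>    - Take $x_t$ if it is marked and is outside the span of the columns already taken.

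**Theorem 5.** In every order, Algorithm 1 is a $(1+\varepsilon)$-approximation and takes $O(\frac k\varepsilon\log(2\kappa))$ columns in expectation. If the entries of $A$ are integers of absolute value at most $\Delta$, it takes $O(\frac k\varepsilon\log(2nd\Delta))$ columns in expectation, whatever $\kappa$ is.

The cost bound follows from Lemmas 3 and 4. For the number of columns, each doubling of $\lambda_t$ accounts for $O(k/\varepsilon)$ of them, and the two tests in the algorithm leave only $O(\log(2\kappa))$ relevant doublings. Taking the union of $\lceil\log_{10}(1/\beta)\rceil$ independent runs lowers the failure probability to $\beta$.

**Theorem 6.** Let $\kappa\ge\varepsilon^{-2}$ and $n\ge2k\varepsilon^{-2}\log_2\kappa$, and consider any weak $(1+\varepsilon)$-approximation for arbitrary order, even one that knows $n$. There is a stream of $n$ columns on which it takes $\Omega(\frac k\varepsilon\log\kappa)$ columns with probability at least $3/4$. The stream has online condition number at most $\kappa$, and its entries are integers in $[0,\kappa]$. With no bound on the condition number or the entries, $\Omega(n)$ columns are needed.

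The stream consists of $\Omega(\log\kappa)$ groups of noisy copies of the same $k$ directions. Each group is heavier and relatively less noisy than the one before, so old selections lose their value geometrically. Any group may be followed by zeros only, so the algorithm must take $\Omega(k/\varepsilon)$ columns per group on average. The proofs for this section are in Appendices A.1 and A.2.

## 4 The case of random order

In random order, given the set $X_t$, the newest column is a uniform member of it. Hence, if $\lambda_t$ depends only on $X_t$, the expected score of the newest column is the sum in Lemma 2(b) divided by $t$. The condition number does not enter.

### 4.1 Random order and known $n$

Knowing $n$ helps in two ways. First, the algorithm can scale $opt(X_t)$ by $n/t$, and so work from the start at the accuracy that is needed at the end. This reduces the contribution of $k/\varepsilon$ from $\sum_t\frac k{\varepsilon t}$ to $\sum_t\frac k{\varepsilon n}$. Second, it can skip a prefix, which cuts off the remaining harmonic sum $\sum_tk/t$.

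> **Algorithm 2: random order, $n$ known**
>
> 1. Set $\delta=\varepsilon/40000$, $\alpha=10^{-7}(\varepsilon/k)^2$ and $n_0=\lfloor\alpha n\rfloor$.
> 2. **Phase 1.** Observe $x_1,\dots,x_{n_0}$ and take none of them.
> 3. **Phase 2.** For $t=n_0+1,\dots,n$:
>    - Set $\lambda_t=\frac{\delta n}{t}\cdot\frac{opt(X_t)}{k}$ and $\rho_t=\rho_{\lambda_t}(x_t\mid X_{t-1})$.
>    - Take $x_t$ with probability $2\rho_t/(1+2\rho_t)$.

**Theorem 7.** In random order, Algorithm 2 is a $(1+\varepsilon)$-approximation and takes $O(\frac k\varepsilon+k\log k)$ columns in expectation.

The difficulty lies with the skipped columns. By Lemma 4 their coefficients are small, but the columns themselves may be arbitrarily long compared with $\sqrt{opt}$. We therefore bound their distance from the selected span by the very quantity we want to estimate, plus $\sqrt{opt}$. Since the coefficients are small, the resulting inequality can be solved. See Claim 15.

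**Theorem 8.** Let $n\ge k^2+2k\varepsilon^{-2}$. For every weak $(1+\varepsilon)$-approximation for random order that knows $n$, there is a dataset of $n$ columns on which it takes $\Omega(\frac k\varepsilon+k\log k)$ columns with probability at least $3/4$. The bound $\Omega(k\log k)$ holds for weak $c$-approximations for every $c\ge1$.

The term $k/\varepsilon$ is the offline bound. For the term $k\log k$ we use $k$ independent blocks, each with $\Theta(\log k)$ levels of increasing length. When a block reaches a new level, the algorithm cannot tell whether the new column is the only one of its length in the block. In that case rejecting it is fatal, so few such columns can be rejected. Both proofs are in Appendix A.3.

### 4.2 Random order and unknown $n$

A prefix of a random order is itself a dataset in random order. An algorithm that does not know $n$ must therefore succeed on every prefix with probability $0.9$.

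**Theorem 9.** Let $n\ge4k\varepsilon^{-2}$. For every weak $(1+\varepsilon)$-approximation for random order that does not know $n$, there is a dataset of $n$ columns on which it takes $\Omega\big(\frac k\varepsilon\cdot\frac{\log(n/k)}{\log(1/\varepsilon)}\big)$ columns with probability at least $3/4$.

The dataset has levels that become rarer and heavier by factors $\operatorname{poly}(1/\varepsilon)$. Each level dominates the cost of some prefix, and forces $\Omega(k/\varepsilon)$ selections of its own.

For Algorithm 1, the symmetry argument gives $O(k/\varepsilon)$ columns per doubling of $t$, which exceeds this lower bound by a factor $\log(1/\varepsilon)$. To close the gap we use long phases, in each of which the stream grows by a factor $\Theta(1/\varepsilon)$. Within a phase, a column is taken if it arrives before a deadline proportional to its score. Wherever the stream stops, the chance of meeting the deadline is then proportional to the score, and the sampling rate is the right one for that stopping time.

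> **Algorithm 3: random order, $n$ unknown**
>
> 1. Set $\delta=\varepsilon/360$ and $g=\lceil1/\delta\rceil$. Take $x_1,\dots,x_k$.
> 2. For $N=k,\ kg,\ kg^2,\dots$:
>    - Set $\mu=opt(X_N)/k$.
>    - For $t=N+1,\dots,gN$, take $x_t$ if $\ t-N\le\big\lceil N\rho_\mu(x_t\mid X_N)/\delta\big\rceil$.

**Theorem 10.** In random order, the deterministic Algorithm 3 is a $(1+\varepsilon)$-approximation and takes $O\big(\frac k\varepsilon\big(1+\frac{\log(n/k)}{\log(1/\varepsilon)}\big)\big)$ columns in expectation.

By symmetry, each phase takes $O(k/\varepsilon)$ columns in expectation. To bound the cost, we rewrite a whole phase at once in terms of the columns before it. This loses a constant factor per phase. The loss is harmless, because the optimal cost before a complete phase is smaller, in expectation, by a factor of at least $g$. Both proofs are in Appendix A.4.

## 5 General kernel function

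Let $K$ be a positive semidefinite kernel matrix on $n$ points, and write $K=A^\top A$. The Nyström approximation with landmarks $S$ is $\widehat K_S=K_{\cdot,S}K_{S,S}^+K_{S,\cdot}$. It satisfies $K-\widehat K_S=A^\top Q_SA$, so its trace error is $cost(S)$. Every quantity in Algorithms 1–3 is determined by the kernel values of the points seen so far. Thus Table 1 also describes online landmark selection for general kernels.

Lemma 4 also gives a guarantee in every direction.

**Corollary 11.** Fix $\lambda>0$ and any order. If each $x_t$ is taken independently with probability $\tau_\lambda(x_t\mid X_{t-1})$, then
$$\mathbb E[K-\widehat K_S]\preceq\lambda I\qquad\text{and}\qquad\mathbb E|S|\le\ln\det(I+K/\lambda).$$

The first inequality is known for determinantal sampling, which is an offline procedure (see Dereziński et al., 2020). Online sampling with logarithmic oversampling gives a spectral bound with high probability (Calandriello et al., 2017). The corollary shows that the bound in expectation needs no oversampling. It is proved in Appendix A.5.

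## 6 Conclusion

We found the optimal number of columns for online column subset selection as a joint function of $k$, $\varepsilon$, and either $\kappa$ or $n$. As in no-substitution clustering, random order removes the dependence on the scale of the data, and knowing $n$ then removes the dependence on its size. It remains open whether the arbitrary-order bound can be achieved against an adaptive adversary, and what the corresponding bounds are for $\ell_p$ losses.

---

Appendix A proves the results of Sections 3–5. It uses two facts on random orders from Appendix B, and the elementary facts in Appendix C.

In all lower bounds, the vectors $e_i$, $e_{ij}$ and $f_x$ are distinct standard basis vectors of $\mathbb R^{2n}$, and $f_x$ appears only in column $x$. A run of a weak $c$-approximation *succeeds* if $cost(S)\le c\cdot opt$.

## Appendix A. Proofs of main theorems and claims

### A.1 Rewriting backwards in time

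**Proof of Lemma 4.** Let $\omega_t$ be uniform in $[0,1)$, independent of each other and of the order. Let $\xi_t=\mathbf 1[\omega_t<p_t]$ indicate that $x_t$ is marked.

If $0<\rho_t<\infty$, let $(u_t,z_t)$ be the minimizer in (1), and put $\eta_t=1-\xi_t/p_t$. Given the order, $\eta_t$ has mean $0$ and variance $1/p_t-1=1/(\gamma\rho_t)$. If $\rho_t\in\{0,\infty\}$, put $\eta_t=0$ and $(u_t,z_t)=0$; here the column is zero or is surely marked. In all cases $(1-\eta_t)a_{x_t}$ lies in the span of the marked columns. Therefore
$$Qa_{x_t}=\eta_tQ\big(A_{t-1}u_t+\sqrt{\lambda_t}\,z_t\big).\tag{2}$$

We define matrices $V_t$, with rows indexed by $X_t$, and matrices $Z_t$, starting from $V_n=V$ and $Z_n=0$. Let $r_t$ be row $x_t$ of $V_t$, and let $V_t^-$ consist of the other rows. For $t=n,\dots,n_0+1$ put
$$V_{t-1}=V_t^-+\eta_tu_tr_t,\qquad Z_{t-1}=Z_t+\mathbf 1[\lambda_t\le\Lambda]\,\eta_t\sqrt{\lambda_t}\,z_tr_t .$$
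Finally, let $U=V_{n_0}$ and $Z=Z_{n_0}$. If $\lambda_t\le\Lambda$, then (2) gives $Q(Z_t+A_tV_t)=Q(Z_{t-1}+A_{t-1}V_{t-1})$. This proves item 1.

Let $\mathcal F_t$ be generated by $(x_s,\omega_s)_{s>t}$. It determines the sets $X_s$ for $s\ge t$, and hence $V_t$, $Z_t$ and $\lambda_t$. Given $\mathcal F_t$ and $x_t$, only $\eta_t$ is random in the two updates. It has mean zero, so the cross terms vanish. Also $\mathbb E[\eta_t^2\mid\mathcal F_t,x_t]\,(\|u_t\|^2+\|z_t\|^2)\le1/\gamma$. Thus
$$\mathbb E\big[\|Z_{t-1}\|_F^2+\Lambda\|V_{t-1}\|_F^2\mid\mathcal F_t,x_t\big]\le\|Z_t\|_F^2+\Lambda\|V_t\|_F^2-\Lambda\big(1-\tfrac1\gamma\big)\|r_t\|^2 .$$
Since $\gamma\ge1$, item 2 follows. For the same reasons,
$$\mathbb E\big[\|V_{t-1}\|_F^2\mid\mathcal F_t,x_t\big]\le\|V_t\|_F^2-\big(1-\tfrac1\gamma\big)\|r_t\|^2 .$$
In random order, $x_t$ is uniform in $X_t$ given $\mathcal F_t$, so $\mathbb E[\|r_t\|^2\mid\mathcal F_t]=\|V_t\|_F^2/t$. For $\gamma=2$ we get $\mathbb E\|V_{t-1}\|_F^2\le(1-\frac1{2t})\mathbb E\|V_t\|_F^2$. Since $(1-\frac1{2t})^2\le\frac t{t+1}$, multiplying over $t$ gives item 3. ∎

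### A.2 Arbitrary order

Theorem 5 is the combination of the next two claims.

**Claim 12.** The expected number of columns taken by Algorithm 1 is as stated in Theorem 5.

**Proof.** Let $r=k+\lceil k/\delta\rceil$. The taken columns are linearly independent, so we may assume $\operatorname{rank}A\ge r$. Let $t_0$ be the first time with $\operatorname{rank}A_{t_0}=r$. At most $r$ columns are taken up to time $t_0$. Since $\delta(r-k)\ge k$,
$$\lambda_{t_0}\ge\frac1{r-k}\sum_{j=k+1}^r\sigma_j(A_{t_0})^2>0.\tag{3}$$

Let $\Gamma=\max\{1,\|A\|_2^2/\lambda_{t_0}\}$. By (3), $\Gamma\le\kappa^2$. For integer entries we use an observation of Clarkson and Woodruff (2009). The product $\prod_{j\le r}\sigma_j(A_{t_0})^2$ is, up to sign, a coefficient of the characteristic polynomial of an integer matrix. Hence it is at least $1$. By (3), the AM–GM inequality and $r-k\ge k$,
$$\lambda_{t_0}\ge\|A\|_2^{-2k/(r-k)}\ge\|A\|_2^{-2}.$$
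So in this case $\Gamma\le(nd\Delta^2)^2$. It remains to show that $O(\frac k\delta\log(2\Gamma))$ columns are marked after time $t_0$ in expectation.

The sequence $\lambda_t$ is non-decreasing, and nothing is marked once $\lambda_t\ge\|A\|_2^2$. We may therefore assume that there is a last time $t_1>t_0$ with $\lambda_{t_1}<\|A\|_2^2$. Put
$$\Phi_t(\lambda)=\ln\det(I+A_tA_t^\top/\lambda).$$
By the matrix determinant lemma and Lemma 2(a), for $\lambda>0$,
$$\tau_\lambda(x_t\mid X_{t-1})\le\ln\big(1+\rho_\lambda(x_t\mid X_{t-1})\big)=\Phi_t(\lambda)-\Phi_{t-1}(\lambda).\tag{4}$$
Sum (4) with $\lambda=\lambda_t$ and use $\Phi_{t_0}\ge0$. The expected number of marks after time $t_0$ is at most
$$\Phi_{t_1}(\lambda_{t_1})+\sum_{t=t_0+1}^{t_1}\big(\Phi_{t-1}(\lambda_{t-1})-\Phi_{t-1}(\lambda_t)\big).$$

Separating the top $k$ singular values from the others bounds the first term by $k\ln(1+\Gamma)+k/\delta$. Next, $-\lambda\Phi_{t-1}'(\lambda)$ is the sum in Lemma 2(b) for $Y=X_{t-1}$. By Lemma 2(c), it is at most $k+k/\delta$ for $\lambda\ge\lambda_{t-1}$. So the $t$-th summand is at most $(k+k/\delta)\ln(\lambda_t/\lambda_{t-1})$, and the summands add up to at most $(k+k/\delta)\ln\Gamma$. ∎

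**Claim 13.** Algorithm 1 is a $(1+\varepsilon)$-approximation.

**Proof.** Let $n_0$ be the last $t$ with $\lambda_t\ge\|A_t\|_2^2$, or $0$ if there is none. Since the order is fixed, $n_0$ is not random. Apply Lemma 4 with $\gamma=1$, $V=W$ and $\Lambda=\lambda_n$. Then $\lambda_t\le\Lambda$ for all $t$, and $\|A_{n_0}\|_2^2\le\Lambda$. Every marked column lies in the span of $A_S$, so
$$\mathbb E\|Q_SAW\|_F^2\le2\,\mathbb E\big[\|Z\|_F^2+\Lambda\|U\|_F^2\big]\le2\Lambda k=\frac\varepsilon{10}\,opt .$$
Markov's inequality and Lemma 3 finish the proof. ∎

**Proof of Theorem 6.** *Case $\varepsilon\le1/7$.* Let $m=\lceil\varepsilon^{-2}\rceil$ and $L=\lfloor\log_4(\varepsilon\kappa)\rfloor$. Since $\varepsilon\kappa\ge\max\{7,\sqrt\kappa\}$, we have $L=\Omega(\log\kappa)$. The stream presents levels $j=1,\dots,L$ in turn, followed by zero columns. For each $i\in[k]$, level $j$ has $m$ columns
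$$4^je_i+2^jf_x .$$
A single level is a version of the standard offline hard instance (Deshpande and Vempala, 2006).

The Gram matrix of any set of nonzero columns is at least $4I$. Also $\|A\|_2^2\le4^L+m\sum_{j\le L}16^j\le4\cdot16^L/\varepsilon^2$. So the online condition number is at most $4^L/\varepsilon\le\kappa$.

Fix $J\le L$, and let $A^{(J)}$ be the stream in which the levels above $J$ are replaced by zeros. Projecting onto $e_1,\dots,e_k$ shows that its optimal cost is at most
$$T=km\sum_{j\le J}4^j\le\tfrac43km4^J.$$
Suppose $S$ contains $s_{ij}$ columns of level $j$ and index $i$. Let $y_i=\sum_{j\le J}4^js_{ij}$ and $y=\sum_iy_i$. By Claim 20, the cost of $S$ on $A^{(J)}$ is
$$T-y+\sum_{i=1}^k\frac{\sum_{j\le J}16^j(m-s_{ij})}{1+y_i}\ \ge\ T-y-k4^J+\frac{m16^Jk^2}{k+y}.$$
The inequality uses $\sum_{j\le J}16^js_{ij}\le4^Jy_i$ and Cauchy–Schwarz.

Let $D=\varepsilon km4^J$, and suppose that $k+y\le k4^J/(2\varepsilon)$. Then the last term is at least $2D$, while $y\le D/2$ and $k4^J\le\varepsilon D$. The cost is therefore at least $T+(\frac32-\varepsilon)D>T+\frac43D\ge(1+\varepsilon)T$, and the run fails. Writing $s_j=\sum_is_{ij}$, we conclude that every successful set for $A^{(J)}$ satisfies
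$$\sum_{j\le J}4^{j-J}s_j=4^{-J}y\ge\frac k{4\varepsilon}.\tag{5}$$

The streams $A$ and $A^{(J)}$ have the same length and agree through level $J$. So on $A$, too, (5) holds with probability at least $0.9$ for each $J$. By Claim 21, with probability at least $0.8$ it holds for at least $L/2$ values of $J$. Adding these inequalities gives $\frac43|S|\ge\frac L2\cdot\frac k{4\varepsilon}$.

*Case $\varepsilon>1/7$.* Use levels $j=0,\dots,\lfloor\log_4\kappa\rfloor$, where level $j$ has $k$ columns $4^jf_x$. The optimal cost of $A^{(J)}$ is below $k16^J/15$. As $\varepsilon\le\frac12$, success requires at least $k/2$ columns of level $J$. We conclude by Claim 21 as before.

This second argument is valid for all $\varepsilon\le\frac12$. With $\lfloor n/k\rfloor$ levels it gives the bound $\Omega(n)$. ∎

### A.3 Random order, known $n$

Theorem 7 is the combination of the next two claims.

**Claim 14.** Algorithm 2 takes $O(\frac k\varepsilon+k\log k)$ columns in expectation.

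**Proof.** Column $x_t$ is taken with probability at most $2\tau_{\lambda_t}(x_t\mid X_{t-1})$. Given $X_t$, the value $\lambda_t$ is fixed and $x_t$ is uniform in $X_t$. By Lemma 2(c) with $\theta=\delta n/t$,
$$\mathbb E|S|\le\sum_{t>n_0}\frac2t\Big(k+\frac{kt}{\delta n}\Big)\le2k\Big(1+\ln\frac1\alpha\Big)+\frac{2k}\delta .$$
The claim follows because $\ln(1/\alpha)=O(\log k+1/\varepsilon)$. ∎

**Claim 15.** Algorithm 2 is a $(1+\varepsilon)$-approximation.

**Proof.** Apply Lemma 4 with $\gamma=2$, $V=W$ and $\Lambda=100\,\delta\cdot opt/k$. Item 2 gives $\mathbb E\|Z\|_F^2\le\varepsilon\cdot opt/400$. If $n_0=0$, then $U$ is empty. Otherwise $n_0+1\le2\alpha n$, and item 3 gives $\mathbb E\|U\|_F^2\le k\sqrt{2\alpha}\le\varepsilon/1600$.

By Claim 18 and Markov's inequality, the following hold together with probability at least $0.97$:
$$\max_t\lambda_t\le\Lambda,\qquad\|Z\|_F\le\tfrac12\sqrt{\varepsilon\cdot opt},\qquad\|U\|_F\le\tfrac14\sqrt\varepsilon .$$
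Assume that they hold, and let $y=\|Q_SAW\|_F$. Writing $A=AWW^\top+A(I-WW^\top)$ shows that
$$\|Q_SA_{n_0}\|_2\le\|Q_SA\|_2\le y+\sqrt{opt}.$$
Item 1 of Lemma 4 now gives
$$y\le\|Z\|_F+\|Q_SA_{n_0}\|_2\|U\|_F\le\tfrac34\sqrt{\varepsilon\cdot opt}+\tfrac14y .$$
Hence $y^2\le\varepsilon\cdot opt$, and Lemma 3 applies. ∎

**Proof of Theorem 8.** It suffices to prove each of the two terms separately. All datasets are padded to $n$ columns with zeros.

If $\varepsilon\le1/7$, use the dataset $A^{(1)}$ from the proof of Theorem 6. By (5), every successful set has at least $k/(4\varepsilon)$ columns. On $k$ orthonormal columns, every successful set has at least $k$ columns. This gives the first term when $\varepsilon>1/7$, and the second term when $k<320$. It remains to prove $\Omega(k\log k)$ for $k\ge320$ and any weak $c$-approximation.

*The datasets.* Let $L=\lfloor\log_2(k/160)\rfloor$ and $B=2^L-1$. Choose $h>1$ with $h^2>ckB(B+1)$. There are $k$ blocks of $B$ slots each. In each block, $2^{L-j}$ slots have level $j$, for $j\in[L]$. A slot $x$ of level $j$ in block $i$ holds either the column $h^je_i+f_x$ or a zero column.

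Each block independently receives a random *type*:

- With probability $\frac12$ it is *full*, and none of its slots is zero.
- For each of its slots $x$, with probability $\frac1{2B}$ it has *type $x$*. Then all other slots of the block whose level is at least that of $x$ are zero, and the remaining slots are not. We call $x$ *special*.

Given the types, the $n$ columns arrive in random order.

*Special slots must be taken.* Projecting onto $e_1,\dots,e_k$ gives $opt\le kB$. Suppose a special slot of level $j$ is rejected. By Claim 20, its squared distance from the selected span is at least
$$\frac{h^{2j}}{1+Bh^{2j-2}}\ge\frac{h^2}{B+1}>ckB.$$
So the event $G$ that no special slot is rejected has probability at least $0.9$.

*There are many records.* Call a slot $x$ a *record* if it arrives first among the slots of its block whose level is at least that of $x$. This depends only on the order. A given block has a record of level $j$ with probability $2^{L-j}/(2^{L-j+1}-1)>\frac12$.

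Let $R_i$ be the number of records in block $i$ if that block is full, and $0$ otherwise. The $R_i$ are independent, lie in $[0,L]$, and have mean at least $L/4$. By Hoeffding's inequality, $\sum_iR_i\ge kL/8$ with probability at least $1-e^{-k/32}\ge0.99$.

*Few records are rejected.* Let $x$ be a slot of block $i$. Fix the algorithm's coins, the types of the other blocks, and an order in which $x$ is a record. Compare the run in which block $i$ is full with the run in which it has type $x$. The two inputs agree up to and including the arrival of $x$, so the decisions agree up to that time. If the first run rejects $x$ and satisfies $G$, then in the second run $x$ is the first rejected special slot. The probabilities of the two types differ by a factor $B$. Hence
$$\Pr[\text{block }i\text{ is full},\ x\text{ is a rejected record},\ G]\le B\cdot\Pr[x\text{ is the first rejected special slot}].$$

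The events on the right are disjoint for different $x$, and their union is the complement of $G$. Let $F$ be the number of rejected records in full blocks. Summing over $x$ gives $\mathbb E[F\,\mathbf 1_G]\le B/10$. So $F\,\mathbf 1_G\le10B\le k/16$ with probability at least $0.99$.

Altogether, with probability at least $0.88$ the algorithm takes at least $kL/8-k/16\ge kL/16$ columns. By averaging, the same holds for some fixed choice of types. ∎

### A.4 Random order, unknown $n$

#### A.4.1 Lower bound

**Proof of Theorem 9.** Given the set $X_N$, its order is uniform, and the algorithm cannot tell that more columns will follow. So for each fixed $N\ge k$, the columns taken by time $N$ are a successful set for $A_N$ with probability at least $0.9$.

*Case $\varepsilon\le10^{-4}$.* Let $m=\lceil\varepsilon^{-2}\rceil$, $R=m^4$ and $w_j=R^{3j/2}$. Let $L\ge1$ be the largest integer with $2kmR^{L-1}\le n$. Then $n/k<2mR^L\le m^{6L}$, so $L=\Omega\big(\frac{\log(n/k)}{\log(1/\varepsilon)}\big)$. For each index $i\in[k]$ and level $j\in[L]$, the dataset has $mR^{L-j}$ columns
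$$\sqrt{w_j}\,(e_{ij}+f_x).$$
The remaining columns are zero.

Fix $J\in[L]$, and consider the prefix of length $N=\lfloor nR^{J-L}\rfloor$. A given column lies in it with probability $\varphi=N/n\in[0.99R^{J-L},R^{J-L}]$. Two given columns both lie in it with probability at most $\varphi^2$. We show that, with probability at least $0.88$, the algorithm takes at least $k/(100\varepsilon)$ columns of level $J$.

*Step 1: the columns of level $J$.* Let $m_i$ be the number of prefix columns of index $i$ and level $J$, and let $M=\sum_im_i$. These variables are hypergeometric, so their variances are at most their means. Also $\mathbb Em_i\in[0.99m,m]$. Chebyshev's inequality gives $\Pr[M>2km]\le1/m$ and $\Pr[m_i<m/2]\le5/m$. By Markov's inequality, with probability at least $1-11/m$,
$$M\le2km,\qquad\text{and}\qquad m_i\ge m/2\ \text{ for at least $k/2$ indices $i$}.\tag{6}$$

*Step 2: the optimal cost of the prefix.* For each $i$ we choose one direction. If the prefix has a column of index $i$ and level above $J$, we choose such a column of the highest level. Otherwise we choose $e_{iJ}$.

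Consider squared distances from the span of these $k$ directions. A chosen column has distance $0$. A level-$J$ column whose $e_{iJ}$ was chosen has squared distance at most $w_J$. Any other column of level $j$ has squared distance at most $2w_j$. Writing $\ell(x)$ for the level of $x$, we get $opt(X_N)\le w_JM+H$, where
$$H=2\sum_{x:\ \ell(x)<J}w_{\ell(x)}+2\sum_{(x,x')}w_{\ell(x)} .$$
Both sums are over nonzero prefix columns. The second is over ordered pairs of distinct columns of the same index with $\ell(x)\ge J$ and $\ell(x')\ge\max\{\ell(x),J+1\}$.

Each index has at most $2mR^{L-j}$ columns of level at least $j$. Using $\sum_{l\ge1}R^{-l/2}\le2/m^2$, we obtain
$$\mathbb EH\le2kw_J\Big(m\sum_{l\ge1}R^{\,l-3l/2}+\frac{2m^2}R+2m^2\sum_{l\ge1}R^{\,3l/2-2l}\Big)\le16kw_J .$$
The three terms correspond to $\ell(x)<J$, $\ell(x)=J$ and $\ell(x)>J$. Since $\varepsilon m\ge1600$, with probability at least $0.99$,
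$$opt(X_N)\le w_J(M+\varepsilon km).\tag{7}$$

*Step 3: the algorithm's cost.* With probability at least $0.88$, both (6) and (7) hold and the run succeeds on $A_N$. Its cost on $A_N$ is then at most $(1+\varepsilon)w_J(M+\varepsilon km)\le w_J(M+4\varepsilon km)$.

Suppose that by time $N$ it took $s_i$ columns of index $i$ and level $J$, and let $s=\sum_is_i$. By Claim 20, (6) and Cauchy–Schwarz, its cost divided by $w_J$ is at least
$$\sum_i(m_i-s_i)\Big(1+\frac1{1+s_i}\Big)\ \ge\ M-(s+k)+\frac{mk^2}{8(s+k)} .$$
If $s+k\le k/(50\varepsilon)$, the right side is at least $M+6\varepsilon km$, a contradiction. Hence $s\ge k/(100\varepsilon)$.

By Claim 21, with probability at least $0.76$ this happens for at least $L/2$ levels. This proves the first case.

*Case $\varepsilon>10^{-4}$.* Here it suffices to prove $\Omega(k\log(n/k))$. Let $a_x=4^xf_x$. On any prefix, missing one of its $k$ longest columns costs more than $15$ times the optimum. So a successful set contains all $k$ of them.

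Let $N_{-1}=0$ and $N_J=100^Jk$ for $0\le J\le\log_{100}(n/k)$. Given $X_{N_J}$, each of its $k$ longest columns arrives by time $N_{J-1}$ with probability at most $0.01$. By Markov's inequality, more than half of them do so with probability at most $0.02$. Thus, with probability at least $0.88$, the algorithm takes at least $k/2$ columns during $(N_{J-1},N_J]$. Claim 21 finishes the proof. ∎

#### A.4.2 Upper bound

The next two claims concern Algorithm 3.

**Claim 16.** Each phase takes at most $1+6k/\delta$ columns in expectation.

**Proof.** Consider the phase that starts after time $N<n$, and let $m\le(g-1)N\le N/\delta$ be its length. For every $t$ in the phase, the pair $(X_N,x_t)$ has the same distribution as $(X_N,x_{N+1})$. Let $\rho=\rho_\mu(x_{N+1}\mid X_N)$. The expected number of columns taken is
$$\mathbb E\min\{m,\lceil N\rho/\delta\rceil\}\le1+\frac N\delta\,\mathbb E\min\{1,\rho\}\le1+\frac{2N}\delta\,\mathbb E\,\tau_\mu(x_{N+1}\mid X_N).$$

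Let $\mu'=\frac1k\sum_{j>k+1}\sigma_j(A_{N+1})^2$. Adding $a_{x_{N+1}}$ to a best $k$-dimensional subspace for $A_N$ shows that $\mu'\le\mu$. By Lemma 2(a) we may replace $\mu$ by $\mu'$, which depends only on the set $X_{N+1}$. For this set and $\lambda=\mu'$, the sum in Lemma 2(b) is at most $(k+1)+k\le3k$. Given the set, $x_{N+1}$ is uniform in it. So the last expectation is at most $3k/(N+1)$. ∎

**Claim 17.** For every dataset and every fixed $v\in\mathbb R^n$,
$$\mathbb E\|Q_SAv\|^2\le c_n\cdot\frac{\delta\cdot opt}k\,\|v\|^2,$$
where $c_n=8$ if $n\in\{k,kg,kg^2,\dots\}$, and $c_n=36$ otherwise.

**Proof.** We use induction on $n$. For $n=k$ every column is taken. Otherwise, let the last phase start after time $N<n$. Put $m=n-N$ and $\theta=\delta m/N\le1$.

Condition on the set $X=X_N$, and let $Y=[n]\setminus X$. This fixes $\mu$, and it fixes $\rho_x=\rho_\mu(x\mid X)$ for all $x\in Y$. The orders inside $X$ and inside $Y$ are independent and uniform. Let $\pi(x)\in[m]$ be the position of $x$ within $Y$. Column $x$ is taken exactly when
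$$\pi(x)\le b_x:=\min\{m,\lceil N\rho_x/\delta\rceil\}.$$

If $b_x=0$ then $a_x=0$, and if $b_x=m$ then $x$ is surely taken. Let $Y'$ be the set of the remaining $x\in Y$. For $x\in Y'$, let $(u_x,z_x)$ be the minimizer in (1), and let $\eta_x=1-\frac m{b_x}\mathbf 1[\pi(x)\le b_x]$. Define
$$(u,z)=\sum_{x\in Y'}\eta_xv_x\,(u_x,z_x).$$
For $x\in Y'$ we have $Q_Sa_x=\eta_xQ_Sa_x$, and for $x\in Y\setminus Y'$ we have $Q_Sa_x=0$. Therefore
$$Q_SAv=Q_S\big(A_X(v_X+u)+\sqrt\mu\,z\big),\tag{8}$$
where $v_X$ is the restriction of $v$ to $X$.

The vector $(u,z)$ has mean zero. For $x\in Y'$ we have $m\rho_x/b_x\le\theta$, so Claim 19 gives
$$\mathbb E\big[\|u\|^2+\|z\|^2\mid X\big]\le2\theta\|v_Y\|^2 .$$
In particular, $\mathbb E[\|v_X+u\|^2\mid X]=\|v_X\|^2+\mathbb E[\|u\|^2\mid X]\le2\|v\|^2$.

Let $S'\subseteq S$ be the set taken by time $N$. It is the output of the algorithm on the dataset $A_X$, and depends only on the order inside $X$. The vector $u$ depends only on the order inside $Y$. So we may also condition on the order inside $Y$, and apply the induction hypothesis, with $c_N=8$, to $A_X$ and $v_X+u$. By (8),
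$$\mathbb E\big[\|Q_SAv\|^2\mid X\big]\le2\,\mathbb E\big[\|Q_{S'}A_X(v_X+u)\|^2+\mu\|z\|^2\mid X\big]\le(32\delta+4\theta)\,\mu\,\|v\|^2 .$$

By Claim 18, $\mathbb E\mu\le\frac Nn\cdot\frac{opt}k$. Also $\theta N/n\le\delta$. Hence
$$\mathbb E\|Q_SAv\|^2\le\Big(\frac{32N}n+4\Big)\frac{\delta\cdot opt}k\|v\|^2 .$$
The factor in parentheses is at most $36$. If $n=gN$ it is at most $8$, because $g\ge8$. ∎

**Proof of Theorem 10.** There are $\lceil\log_g(n/k)\rceil$ phases, and $g\ge1/\varepsilon$. So Claim 16 gives the bound on the number of columns. Summing Claim 17 over the columns of $W$ gives $\mathbb E\|Q_SAW\|_F^2\le36\,\delta\cdot opt=\varepsilon\cdot opt/10$. Now apply Markov's inequality and Lemma 3. ∎

### A.5 General kernel function

**Proof of Corollary 11.** Apply Lemma 4 with $n_0=0$, $\gamma=1$, $\lambda_t=\Lambda=\lambda$, and $V$ equal to a single vector $v$. It gives $v^\top\mathbb E[K-\widehat K_S]\,v=\mathbb E\|Q_SAv\|^2\le\lambda\|v\|^2$. Summing (4) over $t$ gives $\mathbb E|S|\le\Phi_n(\lambda)=\ln\det(I+K/\lambda)$. ∎

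## Appendix B. Random order

The first claim says that a rescaled prefix rarely overestimates the optimal cost by much.

**Claim 18.** In random order, $\mathbb E\,opt(X_t)\le\frac tn\,opt$ for every $t$. Moreover, with probability at least $0.99$, we have $\frac nt\,opt(X_t)\le100\cdot opt$ for all $t$ simultaneously.

**Proof.** Let $r_x$ be the squared distance of $a_x$ from a fixed best $k$-dimensional subspace for $A$. Let $M_t=\frac nt\sum_{x\in X_t}r_x$. Then $\frac nt\,opt(X_t)\le M_t$ and $M_n=opt$. The set $X_{t-1}$ is obtained from $X_t$ by deleting a uniform element, so $M_n,M_{n-1},\dots,M_1$ is a nonnegative martingale. This gives the first statement, and Doob's maximal inequality gives the second. ∎

The second claim says that deadlines in a random order have at most twice the variance of independent coins.

**Claim 19.** Let $\pi:Y\to[m]$ be a uniformly random bijection, and let $Y'\subseteq Y$. For $x\in Y'$, fix an integer $1\le b_x<m$ and a vector $y_x$. Put $\eta_x=1-\frac m{b_x}\mathbf 1[\pi(x)\le b_x]$ and $q_x=\frac m{b_x}-1$. Then
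$$\mathbb E\Big\|\sum_{x\in Y'}\eta_xy_x\Big\|^2\le2\sum_{x\in Y'}q_x\|y_x\|^2 .$$

**Proof.** We have $\mathbb E\eta_x^2=q_x$. For $x\ne x'$ with $b_x\le b_{x'}$,
$$\mathbb E[\eta_x\eta_{x'}]=\frac{m^2}{b_xb_{x'}}\cdot\frac{b_x(b_{x'}-1)}{m(m-1)}-1=-\frac{q_{x'}}{m-1}.$$
Since $q_{x'}\le q_x$, this has absolute value at most $\sqrt{q_xq_{x'}}/(m-1)$. Put $c_x=\sqrt{q_x}\,\|y_x\|$. The diagonal terms contribute $\sum_xc_x^2$. The others contribute at most $\frac1{m-1}\sum_{x\ne x'}c_xc_{x'}\le\sum_xc_x^2$. ∎

## Appendix C. Auxiliary claims

**Proof of Lemma 2.** (a) If $\lambda$ increases, $z$ can be scaled down in (1). The formula is the squared norm of the minimum-norm solution of a linear system with matrix $[A_X,\sqrt\lambda I]$.

(b) Let $C=[A_Y,\sqrt\lambda I]$ and $x\in Y$, and write $\rho=\rho_\lambda(x\mid Y\setminus\{x\})$. We have $a_x^\top(CC^\top)^+a_x=\min\{\|y\|^2:Cy=a_x\}$. If $y$ gives coefficient $c$ to $a_x$ itself, the other columns of $C$ must produce $(1-c)a_x$. So for finite $\rho$ the minimum is
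$$\min_c\big(c^2+(1-c)^2\rho\big)=\frac{\rho}{1+\rho},$$
and for $\rho=\infty$ it is $1$. Summing over $x$ gives $\operatorname{tr}\big(A_Y^\top(A_YA_Y^\top+\lambda I)^+A_Y\big)$, which is the stated sum.

(c) The first $k$ terms are at most $1$ each. If there are more terms, then $\lambda>0$, and they add up to at most $opt(Y)/\lambda\le k/\theta$. ∎

**Proof of Lemma 3.** The matrix $B=(I-Q_S)AWW^\top$ has rank at most $k$ and satisfies $Q_SB=0$. We have $A-B=A(I-WW^\top)+Q_SAWW^\top$. The two terms have orthogonal row spaces, and their squared norms are $opt$ and $\|Q_SAW\|_F^2$. ∎

**Claim 20.** Let a block $Y$ consist of columns $a_x=\alpha_xe+\nu_xf_x$ with $\nu_x\ne0$, where $e$ and the $f_x$ are orthonormal. Suppose all other columns are orthogonal to these vectors. Then for $x\in Y\setminus S$,
$$\|Q_Sa_x\|^2=\nu_x^2+\frac{\alpha_x^2}{1+\sum_{x'\in S\cap Y}\alpha_{x'}^2/\nu_{x'}^2}.$$

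**Proof.** The vector $f_x$ is orthogonal to $e$ and to the selected span, so $\|Q_Sa_x\|^2=\nu_x^2+\alpha_x^2\|Q_Se\|^2$. Consider the space spanned by $e$ and the $f_{x'}$ with $x'\in S\cap Y$. In it, the selected columns of $Y$ span a hyperplane with normal $w=e-\sum_{x'\in S\cap Y}(\alpha_{x'}/\nu_{x'})f_{x'}$. Hence $\|Q_Se\|^2=\langle e,w\rangle^2/\|w\|^2=1/\|w\|^2$. ∎

The last claim is used in the same way by Moshkovitz (2021).

**Claim 21.** If each of $L$ events has probability at least $1-\beta$, then with probability at least $1-2\beta$ at least $L/2$ of them occur.

**Proof.** The expected number of events that fail is at most $\beta L$. Apply Markov's inequality. ∎
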